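# Semiparametric estimation in matched case–control studies with unknown differential measurement error

Claude

*Autonomous unpublished manuscript*

**Summary.** We study 1–1 matched case–control data under a partially linear logistic model whose linear exposure is measured once, with additive error. Given disease status, the errors are independent of each other, of the true covariates and of the stratum. Their distributions are unknown and may differ between cases and controls. There are no validation data, replicates or instruments. Under a tail condition on the exposure that covers bounded variables and heteroscedastic normal models, we give a necessary and sufficient condition for the log-odds ratio to be identified whatever the error distributions. For a scalar exposure, identification fails exactly when the stratum and the error-free covariate affect the exposure only through additive shifts. When the identification condition holds, together with exponential moment, design and smoothness conditions, we construct an asymptotically normal root-$n$ estimator of the log-odds ratio and estimate the nonparametric component at rate $n^{-2/5}$. These are the rates of the error-free problem. For scalar exposures with lighter than normal tails, the identification criterion is unchanged if cases also report on an unknown scale.

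*Keywords*: Conditional logistic regression; Errors in variables; Identifiability; Partially linear model; Recall bias

## 1. Introduction

Lin and Carroll (2006) developed estimation for models in which one nonparametric function is evaluated several times in each sampling unit. Their first example is the matched case–control study, with disease risk

$$\operatorname{logit}\operatorname{pr}(Y=1\mid X,Z,b)=\text{intercept}(b)+X^T\beta_0+\theta_0(Z) \tag{1}$$

in stratum $b$. Their last example is a partially linear model whose linear covariate has additive error with known covariance. In epidemiology the two problems usually occur together, and in a harder form. The error distribution is unknown and, because exposure is recorded after diagnosis, it need not be the same for cases as for controls.

Such *differential* error is normally handled with a validation sample (Carroll *et al.*, 1993). Without one the task looks hopeless, since higher reports among cases could reflect either higher exposure or biased recall. We show that matching itself can separate these explanations, and we determine when it does. Throughout, subscript 1 denotes the case, subscript 2 the control, and $W_j=X_j+U_j$ the recorded exposure.

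### 1.1. Example 1

Suppose that there is no $Z$ and that the exposure of controls in stratum $b$ is normal$(0,\sigma_b^2)$, with $\sigma_b$ bounded. The mean case–control difference in that stratum is $\beta_0\sigma_b^2+E(U_1-U_2)$. A real effect scales with the variance, whereas recall bias does not.

One pair cannot estimate $\sigma_b^2$, but this is not needed. Give each pair the weight $\exp(-\beta W_1)$. If the errors have exponential moments, the weighted distribution satisfies

$$\operatorname{cov}(W_1,W_2^2)=(\beta_0-\beta)\operatorname{var}(\sigma_b^2).$$

Thus $\beta_0$ is determined unless $\sigma_b$ is constant.

Identification through heteroscedasticity is familiar when the variance depends on an *observed* variable (Lewbel, 2012). In Mendelian randomization, Liu *et al.* (2023) used it to separate a shift from an exponential tilt. Here the strata are latent, and we shall not assume normality or a scale family.

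### 1.2. Example 2

A bounded biomarker is assayed after diagnosis, with both members of a pair in the same batch. A bounded batch error can be absorbed into $X$ without changing $\beta_0$, by treating the batch as part of the stratum. The individual errors remain, and disease may alter their distribution.

Existing corrections for matched studies rely on information about the error, on replicate or calibration measurements, or on instruments. See Forbes and Santner (1995), McShane *et al.* (2001), Sinha (2012) and, for misclassification, Manuel *et al.* (2021). We show that $\beta_0$ is identified without these as soon as the biomarker distributions in the strata are not all translates of one another.

### 1.3. Example 3

Suppose that, among controls, a scalar exposure satisfies

$$X=c(b)+g(Z)+\varepsilon,\qquad \varepsilon\text{ independent of }(b,Z), \tag{2}$$

with $g$ bounded. The normal model with stratum-specific means and a common variance is of this type. Here $\varepsilon$ can be reclassified as measurement error. What remains of $X$ is collinear with the other terms of model (1), so every value of $\beta_0$ fits the data. Our main result shows that, under a tail condition, this is the only way in which a scalar coefficient can fail to be identified.

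This is an analogue for matched studies of the theorem of Reiersøl (1950) on linear errors-in-variables regression. Küchenhoff (1995) and Schennach and Hu (2013) obtained identification without side information in nonlinear regression, but with non-differential error and no stratum effects.

The closest general result is that of Gassiat *et al.* (2022). They showed that a bivariate signal observed with independent noise components is identified up to translation, within the class of signals that have lighter than normal tails and satisfy a dependence condition. That condition excludes any independent additive component in the signal. Their minimax rates for the signal density are logarithmic. We eliminate the errors by the same ratio of transforms as they do, a device related to the mixed cumulants of Geary (1942). In our model, however, the exposure may contain independent or normal components, so its distribution is generally not identified. We recover $\beta_0$ from a symmetry of the ratio and do no deconvolution.

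Section 2 gives the identification theorem. Section 3 constructs the estimators and gives their asymptotic theory. Section 4 allows differential scaling. Limitations are discussed in Section 5, and all proofs are in Appendix A.

## 2. Identification

Let $X\in\mathbb R^p$ and $Z\in[0,1]$. Taking $Z$ constant gives the model with no error-free covariate. A stratum $b$ is drawn from a distribution $G$. Given $b$, the control and the case are independent, with

$$(X_2,Z_2)\sim F_b(dx,dz),\qquad (X_1,Z_1)\sim F_b^*(dx,dz)\propto \exp\{x^T\beta_0+\theta_0(z)\}F_b(dx,dz). \tag{3}$$

This is the retrospective form of model (1). We observe independent copies of $(W_1,Z_1,W_2,Z_2)$, where

$$W_j=X_j+U_j,\qquad U_1,\ U_2\text{ and }(b,X_1,Z_1,X_2,Z_2)\text{ are independent}. \tag{4}$$

A *structure* is a choice of $\beta$, a bounded measurable $\theta$, $G$, $\{F_b\}$ and two error distributions, such that $E\exp(c|X_1|+c|X_2|)<\infty$ for all $c$. The error distributions are unrestricted and need not have any moments. Two structures are *equivalent* if they give the same distribution to the observations. The following conditions are imposed on the true structure only.

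*Condition 1.* There are a random vector $\mu$ with $E\exp(c|\mu|^2)<\infty$ for all $c$, and a bounded random matrix $\Sigma$, such that $(X_1,X_2)$ is normal$(\mu,\Sigma)$ given $(\mu,\Sigma,Z_1,Z_2)$.

*Condition 2.* If $\eta$ is bounded and $\eta(Z_1)=\eta(Z_2)$ almost surely, then $\eta(Z_2)$ is almost surely constant.

The matrix $\Sigma$ may be singular. With $\Sigma=0$, condition 1 covers every bounded exposure and every exposure with lighter than normal tails. It also covers example 1, with or without independent normal stratum means. Condition 2 is needed to identify $\theta_0$ even in the absence of error.

Let $\kappa(u\mid b,z)=\log E\{\exp(u^TX_2)\mid b,Z_2=z\}$. Define $\mathcal N$ to be the set of $a\in\mathbb R^p$ for which there are functions $c$, $g$ and $\gamma$, with $g$ bounded, such that, for almost all $(b,z)$,

$$a^T\nabla_u\kappa(u\mid b,z)=c(b)+g(z)+\gamma(u)\qquad\text{for all }u. \tag{5}$$

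The set $\mathcal N$ is a linear subspace. Equation (5) says two things. The conditional mean of $a^TX$ is additive in $b$ and $Z$. Moreover, no higher conditional cumulant of $X$ that has $a^TX$ as one of its arguments depends on $(b,Z)$.

### 2.1. Result 1: necessary and sufficient condition for identification

*Assume model (3)–(4) and condition 1.*

*(a) If a structure with parameters $(\beta',\theta')$ is equivalent to the true one, then $\beta'-\beta_0\in\mathcal N$. In particular, if $\mathcal N=\{0\}$ then $\beta_0$ is identified whatever the error distributions. If condition 2 also holds, $\theta_0$ is then identified almost everywhere up to an additive constant.*

*(b) For each $a\in\mathcal N$ there is a distribution of $U_1$ under which the true structure is equivalent to one with coefficient $\beta_0+a$.*

*(c) If $p=1$, then $\mathcal N\ne\{0\}$ if and only if equation (2) holds. In that case, whatever the error distributions, every real number is the coefficient of an equivalent structure.*

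*Remark 1.* A simple sufficient condition for $\mathcal N=\{0\}$ is that the vector $\operatorname{cov}(X_2\mid b,Z_2)\,a$ is non-constant for every $a\neq0$. For a scalar exposure, heterogeneity in the variance, the skewness or any higher cumulant is enough.

*Remark 2.* The structures constructed for parts (b) and (c) agree with the true one within every stratum. They would remain indistinguishable with unlimited numbers of cases and controls in each stratum. Thus, for a scalar exposure, one pair per latent stratum identifies $\beta_0$ whenever complete knowledge of the recorded data in every stratum would. The pairing is essential: with no $Z$, the two marginal distributions alone are explained by a constant exposure and any $\beta$.

*Remark 3.* Condition 1 cannot be weakened to sub-Gaussian tails. Take two strata with densities proportional to $\exp(-x^2/2)\{1\pm\frac12\cos(2\pi x)\}$. These are not translates of each other, so $\mathcal N=\{0\}$. Tilting either density by $e^x$ shifts it by 1. Hence $(\beta=1,\,U_1=0)$ and $(\beta=0,\,U_1=1)$ are equivalent.

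## 3. Estimation: methods and results

Weighting a pair by $\exp\{-\beta_0^TW_1-\theta_0(Z_1)\}$ makes the true covariates of its two members exchangeable. The weighting changes the distribution of $U_1$, but preserves the independence in expression (4). Both estimators are based on these two facts. Related exponential weights were used by Huang and Wang (2001) in ordinary logistic regression with covariate error.

*Condition 3.* The pair $(Z_1,Z_2)$ has a density on $[0,1]^2$ that is bounded away from 0 and $\infty$. The function $\theta_0$ is twice continuously differentiable and is normalized by $\int e^{-\theta_0}=1$. For every $c$, $E\{\exp(c|W_1|+c|W_2|)\mid Z_1,Z_2\}$ is bounded. The vector $\beta_0$ is interior to a known compact cube $\mathcal B$.

### 3.1. A profile symmetry method

Write $\mathbb P_n$ for the average over the $n$ pairs. Let $\mathcal S_k$ be the space of functions that are linear on each of $k$ equal subintervals of $[0,1]$, with no continuity constraint. For given $\beta$, let $\hat h_\beta\in\mathcal S_k$ solve the linear equations

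$$\mathbb P_n\big[e^{-\beta^TW_1}h(Z_1)\{f(Z_1)-f(Z_2)\}\big]=0\quad(f\in\mathcal S_k),\qquad \int h=1. \tag{6}$$

These are balance equations of the kind used in spectral ranking (Negahban *et al.*, 2017). Their population version, over all of $L^2[0,1]$, has a unique solution $h_\beta$, and $h_{\beta_0}=e^{-\theta_0}$; see Appendix A.4.

Put $V_j=(W_j,Z_j)$, $V=(V_1,V_2)$, $\xi=(u,s)$, $\zeta=(v,t)$ and $\tau=(\xi,\zeta)$. Write $\xi^\circ=(u,0)$ and $\zeta^\circ=(v,0)$. Define

$$M_\beta(\xi,\zeta)=E\{e^{-\beta^TW_1}h_\beta(Z_1)\exp(\xi^TV_1+\zeta^TV_2)\},$$

$$R_\beta(\tau)=M_\beta(\xi,\zeta)M_\beta(\zeta^\circ,0)M_\beta(0,\xi^\circ)-M_\beta(\zeta,\xi)M_\beta(\xi^\circ,0)M_\beta(0,\zeta^\circ). \tag{7}$$

The errors contribute the same factor to both products in equation (7), so exchangeability gives $R_{\beta_0}=0$.

Let $\hat M_\beta$ and $\hat R_\beta$ be the sample versions, using $\hat h_\beta$. Fix a cube $\mathcal C\subset\mathbb R^{2p+2}$ centred at the origin, and set

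$$\hat\beta=\arg\min_{\beta\in\mathcal B}\int_{\mathcal C}\hat R_\beta(\tau)^2\,d\tau .$$

Finally, solve equation (6) once more at $\hat\beta$, now with $k\asymp n^{1/5}$. Let $\hat\theta$ be minus the logarithm of the solution. If there is no $Z$, simply take $\hat h_\beta=1$ and omit $s$ and $t$.

### 3.2. Asymptotic distribution theory

On $L^2[0,1]$ define the operator $A_\beta$ and the element $l_{\beta,\tau}$ by

$$\langle A_\beta h,f\rangle=E\big[e^{-\beta^TW_1}h(Z_1)\{f(Z_1)-f(Z_2)\}\big]+\int h\int f,$$

$$\langle l_{\beta,\tau},h\rangle=E\{e^{-\beta^TW_1+\tau^TV}h(Z_1)\}.$$

Let $\hat A_\beta$ and $\hat l_{\beta,\tau}$ be their sample versions on $\mathcal S_k$, so that equation (6) reads $\hat A_\beta h=1$. With a star denoting the adjoint, put $\pi_\tau=(A_{\beta_0}^*)^{-1}l_{\beta_0,\tau}$ and

$$\chi(\tau)=e^{-\beta_0^TW_1-\theta_0(Z_1)}\{e^{\tau^TV}-\pi_\tau(Z_1)+\pi_\tau(Z_2)\}-M_{\beta_0}(\tau).$$

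Let $\varrho(\tau)$ be the derivative at $\epsilon=0$ of the right-hand side of equation (7), with $M_\beta$ replaced by $M_{\beta_0}+\epsilon\chi$. Let $\dot R=\partial R_\beta/\partial\beta$ at $\beta_0$, and define

$$\mathcal F=\int_{\mathcal C}\dot R\dot R^T d\tau,\qquad \psi=\int_{\mathcal C}\dot R\,\varrho\,d\tau,\qquad \mathcal V=\operatorname{cov}(\psi).$$

#### 3.2.1. Result 2: estimation at the error-free rates

*Assume model (3)–(4), conditions 1 and 3, and $\mathcal N=\{0\}$. In computing $\hat\beta$, let $k^4/n\to\infty$ and $k^3/n\to0$. Then $\mathcal F$ is non-singular, the estimators exist with probability tending to 1, and*

$$n^{1/2}(\hat\beta-\beta_0)=-\mathcal F^{-1}n^{1/2}\,\mathbb P_n\psi+o_p(1)\ \to\ \text{normal}(0,\mathcal F^{-1}\mathcal V\mathcal F^{-1}),$$

$$\|\hat\theta-\theta_0\|_{L^2}=O_p(n^{-2/5}).$$

*If there is no $Z$, the conclusions about $\hat\beta$ hold with $\pi_\tau=0$, $\theta_0=0$ and the parts of condition 3 that concern $Z$ and $\theta_0$ omitted.*

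*Remark 4.* No rank condition is assumed, because non-singularity of $\mathcal F$ follows from $\mathcal N=\{0\}$. No smoothness is required of the error distributions, of the design density or of the regression of $X$ on $Z$.

#### 3.2.2. Result 3: covariance matrix estimation

*Under the assumptions of result 2, replace $\beta_0$, $e^{-\theta_0}$, $\pi_\tau$, $M_{\beta_0}$ and $\dot R$ by $\hat\beta$, $\hat h_{\hat\beta}$, $(\hat A_{\hat\beta}^*)^{-1}\hat l_{\hat\beta,\tau}$, $\hat M_{\hat\beta}$ and $\partial\hat R_\beta/\partial\beta$ at $\hat\beta$. The resulting $\hat{\mathcal F}$, and the sample covariance matrix of the resulting $\hat\psi$, are consistent for $\mathcal F$ and $\mathcal V$.*

## 4. Differential scaling

Cases may exaggerate or understate exposure in proportion to its size. For scalar $X$, replace the first part of expression (4) by

$$W_1=\lambda_0X_1+U_1,\qquad W_2=X_2+U_2, \tag{8}$$

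where the unknown $\lambda_0>0$ is now part of the structure. The unit slope for controls only fixes the scale on which $X$ is measured.

### 4.1. Result 4: identification with an unknown slope

*Let $p=1$. Assume models (3) and (8), the independence in expression (4), condition 2, and $E\exp\{c(X_1^2+X_2^2)\}<\infty$ for all $c$. Then $\lambda_0$, $\beta_0$ and $\theta_0$ (up to a constant) are jointly identified if and only if equation (2) does not hold.*

## 5. Discussion

Matching is usually adopted to remove differences between strata. The results show that those same differences can make a validation study unnecessary for identification. The error-free rates are retained even though neither the error distribution nor the exposure distribution is recovered.

The assumptions that take the place of validation data are substantive. The log-odds must be linear in the mismeasured exposure, with the same coefficient in all strata. Apart from a shift shared by the pair, the error distribution may depend on disease status only.

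The asymptotic results are pointwise, and low precision should be expected when equation (2) nearly holds. We have not studied finite sample behaviour, and we do not claim that $\hat\beta$ is semiparametric efficient. Result 4 concerns identification only.

## Appendix A: Technical arguments

Let $S$ be the distribution of $(b,X_1,Z_1,X_2,Z_2)$ reweighted by $\exp\{-X_1^T\beta_0-\theta_0(Z_1)\}$ and normalized. It has the same null sets as the true distribution. By expression (3), under $S$ the two subjects are independent given $b$, each with distribution $F_b$.

Fix $a\in\mathbb R^p$ and a bounded function $\eta$. Put $T=(X,Z,\eta(Z))$ and $\alpha=(a,0,1)$. In Appendices A.1–A.3 we extend $\xi$ and $\zeta$ by one coordinate, so that $\xi=(u,s,r)$, $\zeta=(v,t,r')$, $\xi^\circ=(u,0,0)$ and $\zeta^\circ=(v,0,0)$. Define

$$m_b(\xi)=\int e^{\xi^TT}dF_b,\qquad \Lambda(\xi,\zeta)=\log E_S\,e^{\xi^TT_1+\zeta^TT_2}=\log E_S\{m_b(\xi)m_b(\zeta)\},$$

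$$\Delta_w(\xi,\zeta)=\Lambda(\xi+w\alpha,\zeta-w\alpha)-\Lambda(\xi,\zeta),\qquad \dot\Delta=\partial_w\Delta_w|_{w=0}.$$

The function $\Lambda$ is symmetric and $\dot\Delta$ is antisymmetric.

Let $\mathcal A$ be the space of functions of $(\xi,\zeta)$ of the form $f_1(u)+f_2(v)$. It is invariant under translation of the arguments, and $\phi\in\mathcal A$ if and only if

$$\phi(\xi,\zeta)-\phi(\xi^\circ,0)-\phi(0,\zeta^\circ)+\phi(0,0)\equiv0. \tag{9}$$

Condition 1 is preserved under reweighting by $\exp\{y^T(X_1,X_2)+f(Z_1,Z_2)\}$ with $f$ bounded. Indeed, $\mu$ becomes $\mu+\Sigma y$, $\Sigma$ is unchanged, and the mixing distribution acquires a positive density that is at most $Ce^{C|\mu|}$. In particular condition 1 holds under $S$, which gives $\Lambda(\xi,\zeta)\le C(1+|\xi|^2+|\zeta|^2)$.

### A.1. A key rigidity lemma

The first lemma turns a property of the mixture over strata into a property of each stratum.

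**Lemma 1.** *Assume condition 1. If $\dot\Delta\in\mathcal A$, then equation (5) holds with $g=-\eta$.*

*Proof.* By antisymmetry, $\dot\Delta=\gamma(u)-\gamma(v)$, where $\gamma(u)=\dot\Delta(\xi^\circ,0)$ is smooth. Put $\Gamma(u,w)=\int_0^w\gamma(u+xa)\,dx$. Integration gives

$$\Delta_w(\xi,\zeta)=\Gamma(u,w)+\Gamma(v,-w). \tag{10}$$

*Step 1: a complex identity.* Fix a real $\xi$. For complex $w$ and $w'$, put $\varphi_b(w)=m_b(\xi+w\alpha)$ and $K(w,w')=E_S\{\varphi_b(w)\varphi_b(w')\}$. The function $K$ is entire.

For real arguments, $\partial_w-\partial_{w'}$ annihilates $\log K(w,w')-\Gamma(u,w)-\Gamma(u,w')$. Hence $K(w,w')=e^{\Gamma(u,w)+\Gamma(u,w')}B(w+w')$ for some function $B$. It follows that

$$K(w_1,w_1')K(w_2,w_2')K(w_1+d,w_2'-d)K(w_2+d,w_1'-d)$$
$$=K(w_1,w_2')K(w_2,w_1')K(w_1+d,w_1'-d)K(w_2+d,w_2'-d).$$

Both sides are entire, so this identity holds for complex arguments too. For $w=x+iy$, take $(w_1,w_1',w_2,w_2',d)=(w,\bar w,-\bar w,-w,-iy)$. This gives

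$$E_S|\varphi_b(w)|^2\;E_S|\varphi_b(-w)|^2\;K(x,-x)^2=|K(w,-w)|^2K(x,x)K(-x,-x). \tag{11}$$

*Step 2: a bounded entire function.* For a measurable set $\Omega$ of strata, define the meromorphic function

$$\Psi(w)=E_S\{1_\Omega(b)\varphi_b(w)\varphi_b(-w)\}/K(w,-w).$$

The function $K(x,-x)$ is even and convex, so it is at least $K(0,0)$. By equation (11) and the Cauchy–Schwarz inequality, away from the zeros of the denominator,

$$|\Psi(x+iy)|\le\{K(x,x)K(-x,-x)\}^{1/2}/K(0,0)\le Ce^{Cx^2}.$$

The singularities are therefore removable and $\Psi$ is entire. The product $\varphi_b(w)\varphi_b(-w)$ is positive on the real axis and equals $|\varphi_b(w)|^2$ on the imaginary axis. Hence $0\le\Psi\le1$ on both axes.

We use the Phragmén–Lindelöf theorem (Titchmarsh (1939), section 5.61). If a function is analytic in a closed sector of opening $\vartheta$, is $O\{\exp(|w|^\nu)\}$ there for some $\nu<\pi/\vartheta$, and is bounded on the two sides, then it obeys the same bound throughout the sector.

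For $\epsilon>0$, consider $\Psi(w)e^{i\epsilon w^2}$ in the first quadrant. Its modulus is $|\Psi(w)|e^{-2\epsilon xy}$. This is at most 1 on the axes and at most $C$ on the ray $y=Cx/(2\epsilon)$. The ray divides the quadrant into two sectors of opening less than $\pi/2$, and the function has order at most 2. It is therefore bounded in both sectors. A second application of the theorem, to the whole quadrant, bounds it by 1.

Letting $\epsilon\to0$ gives $|\Psi|\le1$ in the first quadrant. Since $\Psi$ is even and real on the real axis, the same bound holds everywhere. By Liouville's theorem, $\Psi$ is constant.

*Step 3: conclusion.* Since $\Omega$ is arbitrary, $\Psi(w)=\Psi(0)$ gives, for real $w$ and almost every $b$,

$$m_b(\xi+w\alpha)\,m_b(\xi-w\alpha)=m_b(\xi)^2e^{\Gamma(u,w)+\Gamma(u,-w)}.$$

By continuity, a single null set serves for all $(\xi,w)$. Take logarithms and differentiate twice at $w=0$. This shows that

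$$e_b(\xi)=\alpha^T\nabla\log m_b(\xi)-\gamma(u)$$

has zero derivative in the direction $\alpha$. Hence $m_b(\xi+w\alpha)=m_b(\xi)\exp\{we_b(\xi)+\Gamma(u,w)\}$. Substitution in equation (10), with $\zeta=0$, yields

$$E_S\big[m_b(\xi)\,e^{w\{e_b(\xi)-e_b(0)\}}\big]=E_S\,m_b(\xi).$$

Average the cases $w=1$ and $w=-1$. Because $\cosh x>1$ for $x\ne0$, we obtain $e_b(\xi)=e_b(0)$ almost surely. By continuity this holds simultaneously for all $\xi$.

Put $c(b)=e_b(0)$ and $r=0$. Then, for all $u$ and $s$,

$$\int\{a^Tx+\eta(z)-c(b)-\gamma(u)\}\,e^{u^Tx+sz}F_b(dx,dz)=0.$$

Uniqueness of Laplace transforms in $s$ gives equation (5) for almost all $z$, first for rational $u$ and then, by continuity, for all $u$. ∎

### A.2. From one period to a line of periods

**Lemma 2.** *Assume condition 1. If $\Delta_1\in\mathcal A$, then $\dot\Delta\in\mathcal A$.*

*Proof.* Fix $(\xi,\zeta)$ and let $j(w)$ be the left-hand side of expression (9) for $\phi=\Delta_w$. As a function of $(\xi,\zeta)$,

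$$\Delta_{w+1}(\xi,\zeta)-\Delta_w(\xi,\zeta)=\Delta_1(\xi+w\alpha,\zeta-w\alpha)$$

belongs to $\mathcal A$. Hence $j$ has period 1.

Also $j=L_1-L_2-L_3+L_4$, where each $L_i$ is the cumulant-generating function of $D=\alpha^T(T_1-T_2)$ under an exponential reweighting of $S$. Under each reweighting, $D$ is a mixture of normal$(d,\sigma^2)$ distributions, with $\sigma$ bounded and $E\exp(cd^2)<\infty$ for all $c$. The essential supremum $\bar\sigma$ of $\sigma$ is the same in all four cases.

Let $L$ be any one of the $L_i$, so that $L(w)=\log E\exp(wd+w^2\sigma^2/2)$. We have $Ee^{wd}\le\exp\{o(w^2)\}$, which bounds $L$ from above. Restricting the expectation to $\{\sigma^2>\bar\sigma^2-\epsilon,\ |d|\le C\}$ bounds it from below. Thus $L(w)=\bar\sigma^2w^2/2+o(w^2)$ as $w\to\infty$. By convexity, $L'(w)/w\to\bar\sigma^2$.

Now $L''(w)$ is the variance of $D$ after further reweighting by $e^{wD}$, so it is at least the reweighted mean of $\sigma^2$. The reweighted probability of $\{\sigma^2\le\bar\sigma^2-\epsilon\}$ is at most $\exp\{-\epsilon w^2/2+o(w^2)\}$. Hence $\liminf_{w\to\infty}L''(w)\ge\bar\sigma^2$. Since the average of $L''$ over $[0,N]$ tends to $\bar\sigma^2$, it follows that

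$$N^{-1}\int_0^N|L''(w)-\bar\sigma^2|\,dw\to0.$$

Therefore $N^{-1}\int_0^N|j''|\to0$. As $j''$ is continuous and periodic, it vanishes. So $j$ is affine and periodic, with $j(0)=0$, and hence $j\equiv0$. The equation $j'(0)=0$ is expression (9) for $\dot\Delta$. ∎

### A.3. Proof of result 1

*Part (a).* For bounded $f$, put $\Phi(u,v;f)=E\{e^{u^TX_1+v^TX_2}f(Z_1,Z_2)\}$. Define $\Phi'$ in the same way for the equivalent structure.

For purely imaginary $u$ and $v$ near 0, the ratio $\Phi(u,v;f)/\{\Phi(u,0;1)\Phi(0,v;1)\}$ is unchanged when $X_j$ is replaced by $W_j$, because the characteristic functions of the errors cancel. The ratio is therefore the same for both structures. After cross-multiplication this is an identity between entire functions, so for all real $u$ and $v$

$$\Phi(u,v;f)=\Phi'(u,v;f)\,e^{f_1(u)+f_2(v)}, \tag{12}$$

where $f_1$ and $f_2$ do not depend on $f$.

Let $a=\beta_0-\beta'$ and $\eta=\theta_0-\theta'$. In equation (12), replace $u$ by $u-\beta'$ and take

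$$f=\exp\{-\theta'(Z_1)+sZ_1+r\eta(Z_1)+tZ_2+r'\eta(Z_2)\}.$$

By expression (3) for the second structure, the term $\Phi'$ is symmetric in $(\xi,\zeta)$. The term $\Phi$ is a constant multiple of $\exp\Lambda(\xi+\alpha,\zeta)$. Since $\Lambda$ is symmetric,

$$\Lambda(\xi+\alpha,\zeta)-\Lambda(\xi,\zeta+\alpha)\in\mathcal A. \tag{13}$$

Replacing $\zeta$ by $\zeta-\alpha$ gives $\Delta_1\in\mathcal A$. By lemmas 2 and 1, $a\in\mathcal N$, with $g=-\eta$.

If $a=0$, equation (5) says that $\eta(Z)$ is constant within each stratum. Then $\eta(Z_1)=\eta(Z_2)$ almost surely, and condition 2 applies.

*Part (b).* Integrating equation (5) gives

$$\kappa(u+a\mid b,z)=\kappa(u\mid b,z)+c(b)+g(z)+\Gamma(u,1).$$

Keep $G$ and $\{F_b\}$, and set $\beta'=\beta_0+a$ and $\theta'=\theta_0-g$. The covariates $(X_1',Z_1')$ of the case in this new structure satisfy

$$E\{e^{u^TX_1'}f(Z_1')\mid b\}=e^{\Gamma(u+\beta_0,1)-\Gamma(\beta_0,1)}\,E\{e^{u^TX_1}f(Z_1)\mid b\}.$$

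Take $f=1$ and average over $b$. This shows that $X_1'$ has all exponential moments, and that the factor on the right is $Ee^{u^TX_1'}/Ee^{u^TX_1}$.

Give $U_1$ the marginal distribution of $X_1'$, give $U_1'$ the marginal distribution of $X_1$, and leave $U_2$ unchanged. The observations then have the same distribution under both structures, within every stratum.

*Part (c).* For $p=1$ and $a=1$, equation (5) integrates to $\kappa(u\mid b,z)=u\{c(b)+g(z)\}+\int_0^u\gamma$, which is equivalent to equation (2).

In that case $X_j=c(b)+g(Z_j)+\varepsilon_j$, where $\varepsilon_1$, $\varepsilon_2$ and $(b,Z_1,Z_2)$ are independent. Given $b$, the distribution of $Z_1$ is that of $Z_2$ reweighted by $\exp(\beta_0g+\theta_0)$. For any $\beta'$, take

$$X_j'=c(b)+g(Z_j),\qquad U_j'=U_j+\varepsilon_j,\qquad \theta'=\theta_0+(\beta_0-\beta')g.$$

As an independent summand of $X_j$, the variable $X_j'$ has all exponential moments. This is therefore an equivalent structure. ∎

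### A.4. The population equations

We first show that $h_\beta$ is well defined. Let $q_\beta(z,z')$ be the density of $(Z_1,Z_2)$ multiplied by $E(e^{-\beta^TW_1}\mid Z_1=z,Z_2=z')$. By condition 3 and Jensen's inequality, $q_\beta$ is bounded away from 0 and $\infty$, uniformly on $\mathcal B$. It is also smooth in $\beta$ in the supremum norm. With $\bar q_\beta(z)=\int q_\beta(z,z')\,dz'$,

$$(A_\beta h)(z)=\bar q_\beta(z)h(z)-\int q_\beta(z',z)h(z')\,dz'+\int h. \tag{14}$$

Thus $A_\beta$ is an invertible multiplication operator plus a compact operator.

Suppose that $A_\beta h$ is a constant function. Taking the inner product with 1 shows that the constant is $\int h$, so

$$\bar q_\beta(z)h(z)=\int q_\beta(z',z)h(z')\,dz'. \tag{15}$$

Then $\bar q_\beta(z)|h(z)|\le\int q_\beta(z',z)|h(z')|\,dz'$, and the two sides have the same integral over $z$. Equality therefore holds, which forces $h$ to have one sign. In particular, $A_\beta h=0$ implies $h=0$. By the Fredholm alternative, $A_\beta$ is invertible.

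The function $h_\beta=A_\beta^{-1}1$ has one sign and integral 1. By equation (15), it is bounded away from 0 and $\infty$. It is smooth in $\beta$ as an element of $L^2$, and differentiating equation (15) shows that its derivative is a bounded function. Exchangeability under $S$ gives $h_{\beta_0}=e^{-\theta_0}$.

**Lemma 3.** *Assume conditions 1 and 3 and $\mathcal N=\{0\}$. Then $R_\beta$ vanishes on $\mathcal C$ only if $\beta=\beta_0$, and $\mathcal F$ is non-singular.*

*Proof.* Suppose that $R_\beta=0$ on $\mathcal C$, and hence everywhere by analyticity. Put $a=\beta_0-\beta$ and $\eta=\theta_0+\log h_\beta$. On the set $r=r'=0$, the functions $\log M_\beta(\xi,\zeta)$ and $\Lambda(\xi+\alpha,\zeta)$ differ by a member of $\mathcal A$. So equation (7) gives expression (13) on that set.

For fixed $(u,v)$, this says that two finite measures in $(z_1,z_2)$ have proportional Laplace transforms in $(s,t)$. The measures are then proportional, with the same factor, so expression (13) holds for all $r$ and $r'$. Lemmas 2 and 1 give $a=0$.

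Next suppose that $a^T\dot R=0$ on $\mathcal C$, and hence everywhere. Let $\eta$ be the derivative of $\log h_{\beta_0-\epsilon a}$ at $\epsilon=0$, which is bounded. The derivative of $\log M_{\beta_0-\epsilon a}(\xi,\zeta)$ at $\epsilon=0$ is $\partial_w\Lambda(\xi+w\alpha,\zeta)|_{w=0}$ plus a function of $u$. The two products in equation (7) are equal and positive at $\beta_0$. Hence $\dot\Delta=\gamma(u)-\gamma(v)$ on the set $r=r'=0$, for some $\gamma$. Equivalently,

$$E_S\big[\{\alpha^T(T_1-T_2)-\gamma(u)+\gamma(v)\}\,e^{\xi^TT_1+\zeta^TT_2}\big]=0$$

on that set. Uniqueness of Laplace transforms in $(s,t)$ extends this to all $r$ and $r'$. Lemma 1 gives $a=0$. ∎

### A.5. Proof of results 2 and 3

Let $P$ be the orthogonal projection onto $\mathcal S_k$, and let $A_{\beta,k}=PA_\beta P$, acting on $\mathcal S_k$.

*Stability.* We claim that $\sup_{\beta}\|A_{\beta,k}^{-1}\|$ is bounded for large $k$. Otherwise, along a sequence with $k\to\infty$ and $\beta_k\to\beta$, there are unit vectors $f_k\in\mathcal S_k$ with $PA_\beta f_k\to0$. Passing to a subsequence, $f_k$ converges weakly to some $f$. Then $A_\beta f=0$, so $f=0$. The compact part of equation (14) therefore sends $f_k$ to 0 in norm. This gives $\int\bar q_\beta f_k^2\to0$, a contradiction.

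Since

$$A_{\beta,k}^{-1}Pf-PA_\beta^{-1}f=A_{\beta,k}^{-1}PA_\beta(I-P)A_\beta^{-1}f,$$

it follows that $A_{\beta,k}^{-1}Pf\to A_\beta^{-1}f$, uniformly over $\beta\in\mathcal B$ and over $f$ in compact sets. The same holds for the adjoints.

*Uniform convergence.* The space $\mathcal S_k$ has an orthonormal basis whose squares sum to at most $4k$ at every point. Hence $\|f\|_\infty\le2k^{1/2}\|f\|$ for $f\in\mathcal S_k$. Computing variances in this basis gives

$$E\|\hat A_\beta-A_{\beta,k}\|_{\rm HS}^2\le Ck^2/n,\qquad E\|\hat l_{\beta,\tau}-Pl_{\beta,\tau}\|^2\le Ck/n, \tag{16}$$

where HS denotes the Hilbert–Schmidt norm. By condition 3, the same bounds hold for derivatives of any fixed order in $(\beta,\tau)$.

Apply Sobolev's inequality for Hilbert-space-valued functions on $\mathcal B\times\mathcal C$. The two differences in expression (16), and their first derivatives, are then uniformly $O_p(kn^{-1/2})=o_p(1)$.

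Now $\hat h_\beta=\hat A_\beta^{-1}1$, $\partial_\beta\hat h_\beta=-\hat A_\beta^{-1}(\partial_\beta\hat A_\beta)\hat h_\beta$ and $\hat M_\beta(\tau)=\langle\hat l_{\beta,\tau},\hat h_\beta\rangle$. Together with stability, this shows that $\hat M$, $\hat R$ and their $\beta$-derivatives converge in probability to their population versions, uniformly on $\mathcal B\times\mathcal C$. Lemma 3 and compactness give $\hat\beta\to\beta_0$ in probability.

*Expansion at $\beta_0$.* Drop the subscript $\beta_0$, and put $\omega=e^{-\beta_0^TW_1}$ and $h_k=Ph$. Then $\int h_k=1$ and $\|h_k-h\|_\infty\le Ck^{-2}$. The residual $\hat\delta=\hat Ah_k-1$ satisfies

$$\langle\hat\delta,f\rangle=\mathbb P_n[\omega h_k(Z_1)\{f(Z_1)-f(Z_2)\}]\qquad(f\in\mathcal S_k).$$

Its mean is $PA(h_k-h)$. A variance calculation therefore gives

$$\|\hat\delta\|=O_p\{(k/n)^{1/2}+k^{-2}\},\qquad \hat h-h_k=-\hat A^{-1}\hat\delta. \tag{17}$$

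Put $\hat\pi_\tau=(\hat A^*)^{-1}\hat l_\tau$ and $\pi_{\tau,k}=(A_k^*)^{-1}Pl_\tau$. Then $\hat M(\tau)=\langle\hat l_\tau,h_k\rangle-\langle\hat\pi_\tau,\hat\delta\rangle$, and $\sup_\tau\|\hat\pi_\tau-\pi_{\tau,k}\|=O_p(kn^{-1/2})$. Replacing $\hat\pi_\tau$ by $\pi_{\tau,k}$ causes an error of order $O_p(k^{3/2}n^{-1}+k^{-1}n^{-1/2})=o_p(n^{-1/2})$. Thus, uniformly in $\tau$,

$$\hat M(\tau)=\mathbb P_n\big[\omega h_k(Z_1)\{e^{\tau^TV}-\pi_{\tau,k}(Z_1)+\pi_{\tau,k}(Z_2)\}\big]+o_p(n^{-1/2}).$$

Replacing $h_k$ by $h$ causes an error with mean square $O(k^{-4})=o(n^{-1})$. Replacing $\pi_{\tau,k}$ by $\pi_\tau$ then causes an error with mean 0, by exchangeability, and with variance at most $C\|\pi_{\tau,k}-\pi_\tau\|^2/n=o(n^{-1})$. Both bounds are uniform in $\tau$. Consequently,

$$\hat M-M=\mathbb P_n\chi+o_p(n^{-1/2})$$

in $L^2(Q)$, for every finite measure $Q$ on $\mathcal C$.

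Apply this to the images of Lebesgue measure under the six argument maps in equation (7). Products of two or more estimation errors are negligible, because $\sup|\hat M-M|=o_p(1)$. Hence $\hat R_{\beta_0}=\mathbb P_n\varrho+o_p(n^{-1/2})$ in $L^2(\mathcal C)$.

*The estimators.* With probability tending to 1, $\hat\beta$ is interior to $\mathcal B$, and so $\int(\partial_\beta\hat R_{\hat\beta})\hat R_{\hat\beta}\,d\tau=0$. Also, uniformly in $\tau$,

$$\hat R_{\hat\beta}=\hat R_{\beta_0}+\{\dot R+o_p(1)\}^T(\hat\beta-\beta_0).$$

Since $\mathcal F$ is non-singular, the expansion of $\hat\beta$ follows. The variable $\psi$ has mean 0 and finite variance, so the central limit theorem applies. If there is no $Z$, then $\hat M_\beta$ is a sample mean, lemma 3 holds with $\eta=0$, and the same argument applies directly.

Expressions (16) and (17) remain valid for $k\asymp n^{1/5}$, and then give $\|\hat h_{\beta_0}-h_k\|=O_p(n^{-2/5})$. Moving from $\beta_0$ to $\hat\beta$ adds $O_p(n^{-1/2})$. The supremum norm of the error is $O_p(k^{1/2}n^{-2/5})=o_p(1)$. Since $h$ is bounded away from 0, taking logarithms gives the rate for $\hat\theta$. This proves result 2.

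For result 3, return to the $k$ used for $\hat\beta$. Consistency of $\hat{\mathcal F}$ follows from uniform convergence. Evaluated at $\hat\beta$, both $\|\hat h-h_k\|_\infty$ and $\sup_\tau\|\hat\pi_\tau-\pi_{\tau,k}\|_\infty$ are $O_p(k^{3/2}n^{-1/2}+k^{-3/2})=o_p(1)$. Also $\sup_\tau\|\pi_{\tau,k}-\pi_\tau\|\to0$. With condition 3, these give $\int\mathbb P_n(\hat\chi-\chi)^2dQ=o_p(1)$ for every finite $Q$. Therefore $\mathbb P_n|\hat\psi-\psi|^2=o_p(1)$, and the law of large numbers completes the proof. ∎

### A.6. Proof of result 4

If equation (2) holds, apply result 1(c) to $W_1/\lambda_0$. Suppose now that it does not hold. Consider an equivalent structure with parameters $(\lambda',\beta',\theta')$, and put $\rho=\lambda_0/\lambda'$ and $\eta=\theta_0-\theta'$. If $\rho=1$, result 1(a) applies. We show that $\rho\neq1$ is impossible.

Equation (12) now holds with $\Phi(\rho u,v;f)$ on its left-hand side. Put $c=\beta_0-\rho\beta'$. The symmetry argument of Appendix A.3 gives, for some function $j$ and all bounded $f=f(Z_1,Z_2)$,

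$$E_S\{e^{(\rho u+c)X_1+vX_2+\eta(Z_1)}f\}=e^{j(u)-j(v)}E_S\{e^{uX_1+(\rho v+c)X_2+\eta(Z_2)}f\}.$$

Let $u_*=c/(1-\rho)$, and let $S_*$ be $S$ reweighted by $\exp\{u_*(X_1+X_2)\}$. Under $S_*$ the two subjects are still independent and identically distributed given $b$. Let $\ell(u,v)$ be the cumulant-generating function of $(X_1,X_2)$ given $(Z_1,Z_2)$ under $S_*$. Shifting $u$ and $v$ by $u_*$, and redefining $j$ accordingly, we obtain almost surely

$$\ell(\rho u,v)+\eta(Z_1)=\ell(u,\rho v)+\eta(Z_2)+j(u)-j(v). \tag{18}$$

Setting $u=v=0$ shows that the terms in $\eta$ cancel.

Put $J(u,v)=\ell(u,v)-\ell(u,0)-\ell(0,v)$. Equation (18) gives $J(\rho u,v)=J(u,\rho v)$. Hence $J(u,v)=J(\epsilon u,v/\epsilon)$ for every integer power $\epsilon$ of $\rho$.

By the tail assumption, the convex function $\ell$ is $o(u^2+v^2)$ at infinity, so its gradient is $o(|u|+|v|)$. As $\epsilon\to0$, both $\ell(\epsilon u,v/\epsilon)-\ell(0,v/\epsilon)$ and $\ell(\epsilon u,0)$ therefore tend to 0. Thus $J\equiv0$.

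Equation (18) also shows that $\ell(\rho u,0)-\ell(u,0)$ is non-random. Iterating towards $u=0$ shows that $\ell(u,0)$ is non-random, and by exchangeability $\ell(0,u)$ is the same function. So $X_1$, $X_2$ and $(Z_1,Z_2)$ are independent under $S_*$. Consequently, for all $u$ and $s$,

$$0=E_{S_*}\prod_{i=1}^2\{e^{uX_i}-e^{\ell(u,0)}\}e^{sZ_i}=E_{S_*}\Big(E_{S_*}\big[\{e^{uX_2}-e^{\ell(u,0)}\}e^{sZ_2}\mid b\big]^2\Big).$$

The inner conditional expectation must vanish. Hence the distribution of $X_2$ given $(b,Z_2)$ is non-random under $S_*$. Removing the weight $e^{u_*X_2}$ shows that it is also non-random under the true structure. This is a case of equation (2), a contradiction. ∎
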